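\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\st}[1]{\langle #1\rangle}
\newcommand{\true}{\mathtt{true}}
\newcommand{\false}{\mathtt{false}}
\newcommand{\nand}{\mathit{nand}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\m}[1]{\mathit{#1}}

\title{On the space needed to reduce the number of heads in CHR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constraint Handling Rules (CHR) is a language of guarded rules whose heads may contain several atoms. Di Giusto, Gabbrielli and Meo proved that $m$ heads cannot be encoded by $n<m$ heads if goals are translated compositionally and qualified answers are preserved exactly. We determine how many auxiliary constraints an encoding has to leave in an answer with $N$ constraints.

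In the first part we prove lower bounds. Over finite trees with negative clauses as built-ins, some $m$-headed program forces stores of $\Omega(N^{\lceil m/n\rceil})$ constraints. With disequality of trees, or with linear inequalities, we obtain $\Omega(N^{m/n})$. These bounds assume only that the built-ins of goals are left unchanged and that the existence of an answer is preserved, and they also hold under the refined operational semantics.

In the second part we give, for $n\ge 2$ and the naive semantics, a compositional and termination-preserving encoding. It works over every constraint theory with equality and at least two elements, and uses $O(N^{\lceil m/n\rceil}\log^2 N)$ auxiliary constraints. For this semantics and $m>n\geq 2$, the optimal worst-case cost is $\Theta(N^{\lceil m/n\rceil})$ over trees with negative clauses and $\Theta(N)$ over trees with equality alone.
\end{abstract}

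\section{Introduction}

A program in Constraint Handling Rules (CHR) \cite{Fr98} rewrites a multiset of user-defined constraints. A rule can be applied when its head matches part of the multiset and its guard follows, in a constraint theory CT, from the built-in constraints collected so far. We write CHR$_n$ for the language whose heads have at most $n$ atoms.

Di Giusto, Gabbrielli and Meo \cite{DGM} proved that these languages form a strict hierarchy: no encoding of CHR$_{n+1}$ into CHR$_n$ translates goals compositionally and preserves qualified answers, that is, final states. For data sufficient answers, which are the final states without user-defined constraints, they separated CHR$_1$ from CHR$_2$. They separated the higher levels under the further assumption that goals are unchanged and may mention every predicate. Later, Gabbrielli, Mauro and Meo \cite{GMM} showed that two heads suffice once rules have priorities.

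Exact preservation of final states is a severe requirement. A translation violates it by leaving a single bookkeeping constraint in the store, even if the user never sees that constraint. So the hierarchy theorem does not say whether long heads save anything substantial. Moreover, \cite{DGM} leaves to future work both the role of specific constraint theories and the refined semantics \cite{DSGH} followed by implementations.

Here we allow auxiliary constraints and count them. We call an encoding \emph{faithful} if it leaves the built-ins of goals unchanged and gives the right qualified answers once the auxiliary constraints are erased. Its \emph{overhead} is the number of auxiliary constraints in an answer that has $N$ source constraints. In these terms, \cite{DGM} shows that a compositional encoding cannot have overhead zero. For $m>n\ge2$, and for the naive semantics used in \cite{DGM}, we prove the following bounds on the overhead of encoding CHR$_m$ into CHR$_n$.

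\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Constraint theory & Some program needs & Every program admits\\ \hline
finite trees, equality only & $\Omega(N)$ & $O(N)$\\
finite trees with negative clauses & $\Omega(N^{\lceil m/n\rceil})$ & $O(N^{\lceil m/n\rceil})$\\
finite trees with $\neq$; linear inequalities & $\Omega(N^{m/n})$ & $O(N^{\lceil m/n\rceil})$\\
any, with $=$ and at least two elements & nonzero & $O(N^{\lceil m/n\rceil}\log^2N)$\\ \hline
\end{tabular}
\end{center}

Thus $\lceil m/n\rceil$ is the exact worst-case exponent. In particular, for every $n\geq 2$, passing from $n+1$ heads to $n$ can square the size of the store.

None of the lower bounds in the table assumes compositionality. The superlinear ones do not need faithfulness either: they bound the store of every translation that leaves built-ins unchanged and preserves the mere existence of an answer. They also hold with propagation histories and under the refined semantics. For the theories concerned, the hierarchy for qualified answers is therefore strict under the refined semantics too.

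The upper bounds come from an encoding which is compositional and preserves termination, failure and data sufficient answers. Hence, for data sufficient answers, the hierarchy collapses to CHR$_2$ under the general notion of acceptable encoding of \cite{DGM}. The restriction $n\ge2$ is needed, since no compositional translation into CHR$_1$ preserves even the existence of answers.

Section~\ref{sec:prel} fixes the language. Section~\ref{sec:one} defines our encodings and treats CHR$_1$. The lower bounds are in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}. Section~\ref{sec:concl} discusses related work and the cases that remain open.

\section{Preliminaries}\label{sec:prel}

\subsection{Constraints and programs}

Throughout, CT is a consistent first-order theory with equality, all of whose models have at least two elements. A \emph{built-in constraint} is formed from atomic built-ins, which include $\true$, $\false$ and equations, by conjunction and existential quantification. We write $d\models\varphi$ for $CT\models d\to\varphi$. A formula is \emph{satisfiable} if it has a solution in some model of CT. Unless we say otherwise, ``atom'' means user-defined constraint. We put $[N]=\{1,\dots,N\}$.

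A program is a finite set of simplification rules $H\Leftrightarrow C\mid B$ and propagation rules $H\Rightarrow C\mid B$. The head $H$ is a nonempty multiset of atoms. The guard $C$ is a built-in constraint whose free variables occur in $H$. The body $B$ is a goal, that is, a multiset $B_u$ of atoms together with a built-in constraint $B_b$.

\subsection{Operational semantics}

A \emph{state} $\st{K,d}$ consists of a multiset of atoms and a built-in constraint. Its \emph{size} is $|K|$. We identify a goal $G$ with the state $\st{G_u,G_b}$.

A \emph{candidate} in $K$ is a rule, renamed apart, together with a choice $H'$ of distinct occurrences in $K$, one for each head atom and with the same predicate. Its \emph{condition} is
\[
\varphi\;=\;\exists_{Fv(H)}\,(H=H'\wedge C),
\]
and it is \emph{enabled} under $d$ if $d\models\varphi$. If $d$ is satisfiable, an enabled candidate of a simplification rule gives the transition
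\[
\st{H'\uplus K',\,d}\longrightarrow\st{B_u\uplus K',\ d\wedge H=H'\wedge B_b}.
\]
A propagation rule acts in the same way but keeps $H'$. A state is \emph{failed} if $d$ is unsatisfiable. It is \emph{final} if $d$ is satisfiable and no candidate is enabled.

This is the naive semantics of \cite{DGM} with the Solve and Introduce steps performed at once. The answers are unaffected, because performing those steps earlier disables no rule. We use this semantics everywhere except in Section~\ref{sec:refined}.

The variables of the goal are \emph{global} and all others are \emph{local}. As is customary \cite{RBF}, we identify states that differ only in one of the following ways:
\begin{itemize}
\item local variables are renamed;
\item an argument is replaced by a term that $d$ forces to be equal to it;
\item $d$ is replaced by a constraint that is equivalent to it after existential quantification of the local variables not occurring in $K$.
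\end{itemize}
Transitions respect this identification, and multiplicities of atoms count, as in \cite{DGM}. The \emph{qualified answers} of $G$, or just its \emph{answers}, are the final states reachable from $G$. Those with $K=\emptyset$ are its \emph{data sufficient answers}.

We shall often use the following standard monotonicity property.

\begin{lemma}\label{lem:mono}
Let $G\longrightarrow^*\st{K,d}$, and let $c$ be a built-in constraint on global variables such that $d\wedge c$ is satisfiable. Then $(G,c)\longrightarrow^*\st{K,d\wedge c}$ by the same candidates.
\end{lemma}
\begin{proof}
Adding $c$ preserves every entailment. Each intermediate built-in store remains satisfiable because it follows from $d\wedge c$.
\end{proof}

\subsection{Theories of finite trees}

Let $\T$ be the theory of finite trees (ground terms) over a signature containing constants $0,1$ and a binary symbol $f$, with equality as its only predicate. The theory $\T_{\neq}$ also has the built-in $\neq$. The theory $\T_{\nand}$ has instead the \emph{negative clauses} $\nand(x_1,\dots,x_k)$, $k\ge1$, which hold unless all their arguments are $1$.

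Over $\T$ and $\T_{\nand}$ we can solve the equations of a guard in advance and apply their most general unifier to the head. If they have no unifier, the rule is useless and we discard it. The condition of a candidate then becomes
\begin{equation}\label{eq:solved}
\exists\bar z\,(\tilde H=H'\wedge E),
\end{equation}
where $E$ is a conjunction of negative clauses (empty over $\T$) and $\bar z$ lists the variables of $\tilde H$ and $E$.

We call $\tilde H$ the \emph{pattern} of the rule. For a program $Q$, let $\Pos(Q)$ be the finite set of positions at which terms occur in the atoms of its patterns. A subterm of an atom is \emph{visible} to $Q$ if it occurs at one of these positions.

\begin{lemma}\label{lem:match}
If $H'\alpha$ is an instance of $\tilde H$ for every assignment $\alpha$ with values in $\{0,f(0,0)\}$, then $H'$ is an instance of $\tilde H$.
\end{lemma}
\begin{proof}
Otherwise, either $H'$ lacks a function symbol required by $\tilde H$, or it has different subterms at two occurrences of a variable of $\tilde H$. The discrepancy is between two symbols, between a variable of $H'$ and a symbol, or between two variables of $H'$. In each case a suitable $\alpha$ makes it a discrepancy between two symbols.
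\end{proof}

So over $\T$, once the built-in store has been solved and substituted, a candidate is enabled exactly when $H'$ is an instance of its pattern.

\section{Separating CHR and CHR$_1$ by the existence of answers}\label{sec:one}

We first say which translations we admit. The user-defined predicates of the source language are the \emph{source} predicates. A target program may also use \emph{auxiliary} predicates. Both programs use the same theory CT.

\begin{definition}\label{def:enc}
A \emph{translation} of a program $P$ is a program $Q$ together with a map $\tau$ from source goals to goals, such that $\tau(G,c)=(\tau(G),c)$ for every built-in constraint $c$ on the variables of $G$. In computations from $\tau(G)$, the global variables are those of $G$. The translation is
\begin{enumerate}
\item a \emph{weak encoding} if every source goal $G$ has an answer in $P$ exactly when $\tau(G)$ has one in $Q$;
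\item a \emph{faithful encoding} if, for every source goal $G$, erasing the auxiliary atoms from the answers of $\tau(G)$ in $Q$ gives exactly the answers of $G$ in $P$;
\item \emph{compositional} if $\tau(A,B)=(\tau(A),\tau(B))$ for all source goals $A,B$.
\end{enumerate}
The \emph{overhead} of a faithful encoding maps $N$ to the supremum of the number of auxiliary atoms in those answers of translated goals which have at most $N$ source atoms.
\end{definition}

Every faithful encoding is weak. So is every translation from whose answers the source answers are obtained by a decoding function, however complicated. The acceptable encodings for qualified answers of \cite[Definition 4.1]{DGM}, taken for the class of all source goals, are compositional and faithful with overhead zero. Constants in asymptotic bounds may depend on the programs, but never on the goal.

Single heads cannot be helped by any amount of auxiliary information. The proof duplicates a computation, an idea already used in \cite[Lemma 4.5]{DGM}.

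\begin{theorem}\label{th:one}
For every CT, the program $h,h\Leftrightarrow\false$ has no compositional weak encoding into CHR$_1$.
\end{theorem}
\begin{proof}
Suppose that $(Q,\tau)$ is one. The goal $h$ has an answer, so $\tau(h)$ reaches a final state $\st{K,d}$. Copy this derivation, renaming the variables introduced by rule applications, and let $\st{K',d'}$ be the result. Every solution of $d$ extends to a solution of $d\wedge d'$: give each renamed variable the value of its original. The same holds for $d'$.

Hence $d\wedge d'$ is satisfiable, and $\tau(h,h)=(\tau(h),\tau(h))$ reaches $\st{K\uplus K',d\wedge d'}$. By the extension property, a single-headed candidate in $K$ that is enabled under $d\wedge d'$ is already enabled under $d$, and likewise for $K'$. So this state is final. But $(h,h)$ has no answer in the source program.
\end{proof}

\section{A quantitative hierarchy of languages}\label{sec:lower}

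In this section $m>n\ge1$. The idea is that a final state of the target must be ready to react to any further built-in constraint that would enable a source rule. If many such constraints each require their own candidate, then the state must be large.

\subsection{Separating CHR$_m$ and CHR$_n$ by selective constraints}

\begin{definition}
A built-in constraint $\gamma(x_1,\dots,x_m)$ is \emph{selective} if for every $N\ge2$ there is a built-in constraint $b_N$ on variables $X_{i,u}$ ($i\in[m]$, $u\in[N]$) such that the constraints
\[
c_t=\gamma(X_{1,t_1},\dots,X_{m,t_m}),\qquad t\in[N]^m,
\]
satisfy $b_N\not\models c_t$ for all $t$, and $b_N\models c_s\vee c_t$ for all $s\ne t$.
\end{definition}

\begin{example}\label{ex:sel}
Each of the following theories has selective constraints of every arity.
\begin{enumerate}
\item In $\T_{\nand}$, let $\gamma$ be $\nand(x_1,\dots,x_m)$, and let $b_N$ consist of all $\nand(X_{i,u},X_{i,v})$ with $u\ne v$.
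\item In $\T_{\ne}$, let $\gamma$ be $[x_1,\dots,x_m]\ne[1,\dots,1]$, with lists built from $f$ and $0$. Let $b_N$ consist of all $X_{i,u}\ne X_{i,v}$ with $u\ne v$.
\item For linear inequalities over $\mathbb Z$, $\mathbb Q$ or $\mathbb R$, let $\gamma$ be $2(x_1+\dots+x_m)\le 2m-1$. Let $b_N$ say that all $X_{i,u}\ge0$ and that $\sum_uX_{i,u}\le1$ for each $i$.
\end{enumerate}
In each case $b_N$ has a solution with all $X_{i,t_i}=1$, and this solution violates $c_t$. Conversely, a solution of $b_N$ that violates $c_t$ makes every $X_{i,t_i}$ equal to $1$ (in the third case, larger than $1/2$). For each $i$, the constraint $b_N$ allows this for only one index. These constraints remain selective when further built-ins over the same domain are added.
\end{example}

Given a selective $\gamma$, let $P_\gamma$ be the program
\[
h_1(x_1),\dots,h_m(x_m)\Leftrightarrow\gamma(x_1,\dots,x_m)\mid\false .
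\]
For $N\geq 2$, let $G_N$ be the goal consisting of the $mN$ atoms $h_i(X_{i,u})$ and the constraint $b_N$. No rule of $P_\gamma$ applies to $G_N$, so this goal is its own unique answer.

\begin{lemma}\label{lem:watch}
Let $(Q,\tau)$ be a weak encoding of $P_\gamma$. Then $\tau(G_N)$ has an answer. For every such answer $\st{K,d}$ we have $d\models b_N$, and for every $t\in[N]^m$:
\begin{enumerate}
\item $d\not\models c_t$, and $d\wedge c_t$ is satisfiable;
\item some candidate of $Q$ in $K$ has a condition $\varphi_t$ with $d\not\models\varphi_t$ and $d\wedge c_t\models\varphi_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
In $P_\gamma$ the goal $G_N$ has an answer. The goal $(G_N,c_t)$ has none, since it enables the only rule and every transition leads to failure. Hence in $Q$ the goal $\tau(G_N)$ has an answer and $(\tau(G_N),c_t)$ has none. Since $\tau(G_N)$ contains $b_N$, we have $d\models b_N$.

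If $d\models c_t$, then by Lemma~\ref{lem:mono} the state $\st{K,d}$ is also an answer of $(\tau(G_N),c_t)$, which is impossible. So $d\not\models c_t$ for every $t$. Given $t$, choose $s\ne t$. A solution of $d\wedge\neg c_s$ satisfies $c_t$, which proves (1).

By Lemma~\ref{lem:mono} again, $(\tau(G_N),c_t)$ reaches $\st{K,d\wedge c_t}$. This state is neither failed nor final, so some candidate is enabled in it. That candidate is not enabled under $d$, because $\st{K,d}$ is final.
\end{proof}

\begin{theorem}\label{th:general}
Let $\gamma$ be a selective constraint of arity $m$, and let $(Q,\tau)$ be a weak encoding of $P_\gamma$ into CHR$_n$. Then every answer of $\tau(G_N)$ has size $\Omega(N^{m/n})$.
\end{theorem}
\begin{proof}
Suppose that Lemma~\ref{lem:watch} gave the same candidate, with condition $\varphi$, for two tuples $s\ne t$. From $d\models c_s\vee c_t$ we would get $d\models\varphi$, a contradiction. So $K$ has at least $N^m$ candidates. It has at most $|Q|\,|K|^n$, where $|Q|$ is the number of rules.
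\end{proof}

\subsection{The exact exponent}

Counting candidates gives only $N^{1+1/n}$ when $m=n+1$. Over $\T_{\nand}$ we can say more: the candidate that reacts to $c_t$ must see each variable of $c_t$. This holds even though the target can pack arbitrarily many variables into one term.

\begin{theorem}\label{th:sharp}
Let CT be $\T_{\nand}$, with $\gamma$ and $b_N$ as in Example~\ref{ex:sel}(1). Let $(Q,\tau)$ be a weak encoding of $P_\gamma$ into CHR$_n$. Then every answer of $\tau(G_N)$ has size $\Omega(N^{\lceil m/n\rceil})$.
\end{theorem}
\begin{proof}
Let $\st{K,d}$ be an answer, and take the conditions $\varphi_t$ of Lemma~\ref{lem:watch}.

We first eliminate the equations of $d$. Replace its bound variables by new local variables, and let $\theta$ be an idempotent most general unifier of its equations. For each $t$, the formula $d\wedge\neg c_t$ has a solution. Because of $b_N$, this solution gives $X_{i,u}$ the value $1$ exactly when $u=t_i$. As $N\geq 2$, each term $X_{i,u}\theta$ is $1$ in one solution and different from $1$ in another, so it is a variable. Any two of these variables are distinguished by a solution, so they are distinct.

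Apply $\theta$ to $K$, $d$, $c_t$ and $\varphi_t$, and keep the old notation. Now $d$ is a conjunction of negative clauses, and statements (1) and (2) of Lemma~\ref{lem:watch} still hold.

A non-variable term has value $1$ only if it is the constant $1$. Hence the truth of a negative clause depends only on those of its arguments that are variables. Moreover,
\begin{quote}
($*$) a true negative clause stays true when the value of a variable is replaced by a value different from $1$.
\end{quote}

Fix $t$ and write $\varphi_t$ in the form (\ref{eq:solved}). Since $d\wedge c_t$ is satisfiable, ($*$) shows that every assignment with values in $\{0,f(0,0)\}$ satisfies it, and therefore satisfies $\varphi_t$. By Lemma~\ref{lem:match}, $H'=\tilde H\eta$ for a substitution $\eta$ of the variables of $\tilde H$. Thus $\varphi_t$ is equivalent to $\exists\bar z'\,E\eta$, where $\bar z'$ lists the variables of $E$ that are not in $\tilde H$. An argument of $E\eta$ that is a variable either belongs to $\bar z'$ or is a visible subterm of an atom of $H'$. So the truth of $\varphi_t$ depends only on the variables visible in $H'$.

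Take a solution of $d\wedge\neg\varphi_t$, fix $i\in[m]$, and change the value of $X_{i,t_i}$ to $0$. The new assignment satisfies $d$ by ($*$), and it satisfies $c_t$. It therefore satisfies $\varphi_t$. Hence $X_{i,t_i}$ is visible in $H'$, and this holds for every $i$.

Since $H'$ has at most $n$ atoms, one of them shows at least $q=\lceil m/n\rceil$ of the variables $X_{1,t_1},\dots,X_{m,t_m}$. Charge $t$ to that atom. An atom has at most $\kappa=|\Pos(Q)|$ visible subterms, and the $q$ variables determine $q$ coordinates of $t$. So each atom is charged at most $\kappa^qN^{m-q}$ times. It follows that $|K|\ge (N/\kappa)^q$.
\end{proof}

For a faithful encoding, the answers in Theorems~\ref{th:general} and~\ref{th:sharp} contain only $mN$ source atoms. Both exponents exceed $1$, so the same bounds hold for the overhead.

\subsection{Propagation histories and the refined semantics}\label{sec:refined}

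The theoretical semantics \cite{Ab97,DSGH} keeps a history, which prevents a propagation candidate from being used twice. The refined semantics \cite{DSGH} also fixes an execution strategy. Goals are sequences, processed from left to right. An active atom tries its occurrences in the rule heads in order and is then dropped from the execution stack. Solving a built-in reactivates finitely many stored atoms.

We use the following result of \cite{DSGH}: a final state reached from a goal under the refined semantics is also final under the theoretical semantics. In particular, if it has not failed, then no candidate outside its history is enabled. For the refined semantics, we read $(G,c)$ in Definition~\ref{def:enc} as $G$ followed by $c$.

\begin{theorem}\label{th:refined}
Theorems~\ref{th:general} and~\ref{th:sharp} also hold under the theoretical semantics and under the refined semantics.
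\end{theorem}
\begin{proof}
Their proofs use the semantics only through Lemma~\ref{lem:watch}, so we check that lemma. Under both semantics $G_N$ has an answer, since the source rule is never enabled. The goal $(G_N,c_t)$ has none: a successful computation would never apply the rule, and so would end with an unused enabled candidate.

Let $\st{K,d}$ be an answer of $\tau(G_N)$. Under $d$, no candidate outside its history is enabled. It suffices to show the following: if $d\wedge c_t$ is satisfiable and also enables no such candidate, then $(\tau(G_N),c_t)$ has an answer.

Under the theoretical semantics, the replay of Lemma~\ref{lem:mono} produces the same history and ends in a final state. Under the refined semantics, first perform the computation of $\tau(G_N)$, with $c_t$ waiting at the bottom of the execution stack, and then solve $c_t$. Each reactivated atom passes through its occurrences without applying a rule and is dropped. So the computation ends successfully.
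\end{proof}

\begin{corollary}
If CT has a selective constraint of arity $n+1$, then under the refined semantics some CHR$_{n+1}$ program has no faithful encoding into CHR$_n$ with overhead $O(N)$. In particular, no translation of it into CHR$_n$ preserves qualified answers.
\end{corollary}

\subsection{Separating CHR$_m$ and CHR$_n$ by equality alone}

We return to the naive semantics and consider the program $P_=$ given by
\[
h_1(x),\dots,h_m(x)\Leftrightarrow\false .
\]

\begin{theorem}\label{th:eq}
For every CT, each faithful encoding of $P_=$ into CHR$_n$ has nonzero overhead. Over $\T$, its overhead is $\Omega(N)$.
\end{theorem}
\begin{proof}
Suppose that $(Q,\tau)$ has overhead zero. Let $G=h_1(X_1),\dots,h_m(X_m)$, and let $c$ equate all the $X_i$. The state $\st{G,\true}$ is an answer of $\tau(G)$. By Lemma~\ref{lem:mono}, $\tau(G,c)$ reaches $\st{G,c}$. This state is not final, because $(G,c)$ has no answer. So $c$ enables a candidate of $Q$ in a proper subset $G'$ of $G$. But $\st{G',c}$ is an answer of $(G',c)$ in $P_=$, and hence is final in $Q$. This contradiction proves the first claim.

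Now let CT be $\T$, and let $(Q,\tau)$ be any faithful encoding. Let $G$ consist of the atoms $h_i(X_{i,u})$ for $i\in[m]$ and $u\in[N]$, together with the sets
\[
D_{j,v}=\{h_i(Y_{j,v}): i\ne j\},\qquad j\in[m],\ v\in[n+1].
\]
This goal has $mN+O(1)$ atoms and is final in $P_=$. So $\tau(G)$ has an answer which, once its equations are solved, has the form $\st{G\uplus A,\true}$, where $A$ consists of auxiliary atoms. Let $S$ be the set of visible subterms of the atoms in $A$. Then $|S|\le|\Pos(Q)|\,|A|$, and it suffices to prove $N\le2|S|$.

Let $\sigma_u$ be the substitution that maps each $X_{i,u}$ to $X_{1,u}$. Call $u$ \emph{touched} if some $X_{i,u}$ belongs to $S$, or if $\sigma_u$ identifies two distinct members of $S$. At most $|S|$ indices are touched in the first way.

For each index touched in the second way, draw an edge between one pair of terms that it identifies. These edges form a forest on $S$. Indeed, suppose that the edge $\{s,s'\}$ of $u$ lay on a cycle, possibly of length two. Then the composition of all $\sigma_w$ with $w\ne u$ would identify $s$ and $s'$. But at some position these terms contain different variables $X_{i,u}$ and $X_{i',u}$, which that composition leaves unchanged. So at most $2|S|$ indices are touched in all.

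Suppose that some $u$ is untouched. If we add $X_{1,u}=\dots=X_{m,u}$ to $G$, the resulting goal has no answer. By Lemma~\ref{lem:mono}, there is therefore $H'\subseteq G\uplus A$, with at most $n$ atoms, such that $H'\sigma_u$ is an instance of a pattern $\tilde H$ of $Q$. Choose $j$ with $h_j(X_{j,u})\notin H'$, and then $v$ with $D_{j,v}\cap H'=\emptyset$. Obtain $H''\subseteq G\uplus A$ by replacing each atom $h_i(X_{i,u})$ of $H'$ by $h_i(Y_{j,v})$.

We claim that $H''$ is an instance of $\tilde H$. It has the same function symbols as $H'\sigma_u$, in the same positions. Consider two occurrences of a variable in $\tilde H$, and let $s,s'$ be the corresponding subterms of $H'$, so that $s\sigma_u=s'\sigma_u$. Each of $s,s'$ belongs to $S$ or is the argument of an atom of $G$. There are two cases.
\begin{itemize}
\item One of them has the form $X_{i,u}$. Then so does the other, and neither belongs to $S$. Both are thus arguments of replaced atoms, and both become $Y_{j,v}$.
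\item Neither has that form, so neither is replaced. If both belong to $S$, they are equal because $u$ is untouched. Otherwise one of them is a variable that $\sigma_u$ identifies with no other term, and again they are equal.
\end{itemize}
This proves the claim, which contradicts the finality of $\st{G\uplus A,\true}$. Hence every index is touched, and $N\le 2|S|$.
\end{proof}

\section{Encoding CHR$_m$ into CHR$_n$}\label{sec:upper}

In this section $m>n\ge2$ and $q=\lceil m/n\rceil$, so that $q\geq 2$. Put
\[
F(k)=\begin{cases}
k&\text{if CT is }\T,\\
k^q&\text{otherwise, if $m\equiv1\!\!\pmod n$ or CT is a theory of Example~\ref{ex:sel},}\\
k^q\log_2^2(2k)&\text{in the remaining cases.}
\end{cases}
\]
We construct a faithful encoding with overhead $O(F(N))$.

Let $P$ be a CHR$_m$ program. We normalize it without changing its transitions. First, replace each rule $H\Rightarrow C\mid B$ by $H\Leftrightarrow C\mid H,B$. Next, replace the head arguments $\bar t$ of each rule by distinct new variables $\bar x$, its guard by $\exists_{Fv(\bar t)}(\bar x=\bar t\wedge C)$, and its body by $(\bar x=\bar t,B)$. Finally, regard heads as ordered and include every rule with all orderings of its head. Each rule $\rho$ now has the form
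\[
p_1(\bar x_1),\dots,p_r(\bar x_r)\Leftrightarrow C\mid B,\qquad r\le m .
\]

The goal translation leaves built-ins unchanged and acts on atoms by
\[
\tau(p(\bar t))=\big(p(\bar t),\,p^*(\bar t)\big),
\]
where $p^*$ is auxiliary. It is compositional and does not depend on $P$. An atom whose predicate does not occur in $P$ just stays in the store with its starred copy, and we disregard such atoms.

The starred atoms will gather into clusters. A cluster posts \emph{monitors}, which raise an \emph{alarm} when a source rule applies to its members. The essential point is that a monitor waits silently. Trying a source rule and then undoing the attempt could instead go on forever.

\subsection{Procedures and clusters}

A \emph{name} is a fresh variable on which no built-in constraint is ever imposed. (We eliminate the equations of parameter passing by substitution.) Since models have at least two elements, a repeated head variable matches two names only if they are the same name.

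We need some sequential programming in CHR$_2$. A running \emph{procedure} is an atom $\m{ctl}_\ell(\bar R)$, where $\ell$ is one of finitely many control points and $\bar R$ is a tuple of registers. It uses rules of two forms:
\[
\m{ctl}_\ell(\bar R)\Leftrightarrow A,\ \m{ctl}_{\ell'}(\bar R')
\qquad\text{and}\qquad
\m{ctl}_\ell(\bar R),\ a(\bar x,\bar y)\Leftrightarrow\m{ctl}_{\ell'}(\bar R').
\]
The first rearranges registers, creates names and \emph{posts} the goal $A$. In the second, $\bar x$ consists of registers, and the rule \emph{takes} an atom with those arguments and loads $\bar y$. Several rules for the same $\ell$ express a choice. The last rule of a procedure omits the new control atom.

Stacks are chains of names, as in the counter encoding of \cite[Section 3]{DGM}, which is due to Sneyers. To push on a stack with top $J$, post $\m{cell}_a(J',J,\bar x)$ with a new name $J'$. Here $a$ belongs to a finite alphabet, which includes a bottom marker. To pop, take the cell whose first argument is the top, and branch on $a$. With several stacks, a procedure can run any Turing machine in proportional space and can copy the terms attached to cells. Different procedures own different names, so they do not disturb each other's stacks. A procedure removes its working stacks, bottom cells included, before it ends.

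A \emph{cluster} has a stack of names $I$, called its \emph{list}. For each of them it has an \emph{item} $\m{item}_p(I,\bar x)$, which stands for one occurrence of $p(\bar x)$. A cluster is either running a procedure or resting as an atom $\m{idle}(Z,\bar S)$, where $Z$ is a name and $\bar S$ holds the tops of its stacks. It has two subroutines.
\begin{itemize}
\item To \emph{arm} the cluster, create a new name $Z$ and post the monitors described below. Each monitor has first arguments $(Z,J)$, with a new name $J$ that is saved on a stack. Then become idle.
\item To \emph{disarm} it, pop each saved $J$ and take the atom with first arguments $(Z,J)$.
\end{itemize}
Outside disarming, every rule that consumes such an atom will put back exactly one atom with the same $(Z,J)$. Hence disarming never blocks and leaves none of these atoms behind.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
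\begin{align*}
\text{Start}\ @\quad& p^*(\bar x)\Leftrightarrow \m{start}_p(\bar x)\\
\text{Merge}\ @\quad& \m{idle}(Z,\bar S),\ \m{idle}(Z',\bar S')\Leftrightarrow \m{merge}(Z,\bar S,Z',\bar S')\\
\text{Fire}\ @\quad& \m{idle}(Z,\bar S),\ \m{alarm}_\rho(Z,J,\bar y)\Leftrightarrow \m{spent}(Z,J),\ \m{fire}_\rho(Z,\bar S,\bar y)\\
\text{Commit}\ @\quad& \m{commit}_\rho(\bar y)\Leftrightarrow\tau(B)
\end{align*}
\end{minipage}}
\caption{The rules governing clusters. Here $\bar y=(I_1,\bar x_1,\dots,I_r,\bar x_r)$, and $B$ is the body of $\rho$.}\label{fig:rules}
\end{figure}

The rules of Figure~\ref{fig:rules} call the following procedures.
\begin{itemize}
\item $\m{start}_p$ builds a cluster with one item and arms it.
\item $\m{merge}$ disarms both clusters, concatenates their lists and arms the result.
\item $\m{fire}_\rho$ disarms the cluster and discards all its data except the list and the items. For each $i\le r$, it replaces the item named $I_i$ by $\m{gone}(I_i)$ and takes one source atom $p_i(\bar x_i)$. It then pops the list. For each name $I$ it takes either $\m{gone}(I)$ or $\m{item}_p(I,\bar x)$, and in the latter case it posts $p^*(\bar x)$. It ends by posting $\m{commit}_\rho(\bar y)$.
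\end{itemize}
The $r$ selected occurrences are regarded as held by the firing cluster until Commit is applied. At that moment the cluster ceases to exist.

Let $d$ denote the part of the built-in store that comes from the goal and from Commit steps. We require four properties of the monitors.
\begin{enumerate}
\item[(M1)] Every alarm describes a candidate of $P$, on distinct items of its cluster, that is enabled under $d$.
\item[(M2)] If a cluster is idle and no rule applies to its atoms, then no candidate of $P$ on its items is enabled under $d$.
\item[(M3)] Given an enabled candidate on the items of a cluster that is about to be armed, the cluster can become idle with an alarm for that candidate, up to the order of the head.
\item[(M4)] Until it takes part in Merge or Fire, a cluster with $k$ items makes finitely many steps and occupies $O(F(k))$ atoms.
\end{enumerate}

\subsection{Monitors for an arbitrary constraint theory}

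We store tuples of at most $q$ items, so that $n$ monitors together can present a whole head to its guard. The tuples must be disjoint, and matching cannot test that two names differ. We therefore test that one tuple ends before the next begins.

Fix a built-in constraint $\lambda(x,y)$. A \emph{comparator} for $[k]$ consists of sets $R_1,\dots,R_k$ and $L_1,\dots,L_k$ of fresh variables and a built-in constraint $e$ on these variables, such that:
\begin{itemize}
\item $e$ has a solution in every model of CT;
\item if $i<j$, then $e\models\lambda(U,V)$ for some $U\in R_i$ and $V\in L_j$;
\item if $i\ge j$, then $e\wedge\neg\lambda(U,V)$ has a solution in every model, for all $U\in R_i$ and $V\in L_j$.
\end{itemize}
We use three comparators.
\begin{enumerate}
\item[(a)] Let $\lambda$ be equality and $e=\true$. Take a balanced binary tree with leaves $1,\dots,k$, and one name for each inner node. Let $R_i$ consist of the nodes that have $i$ in their left subtree, and $L_j$ of those that have $j$ in their right subtree. These sets meet exactly when $i<j$, and each has at most $\lceil\log_2k\rceil$ elements.
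\item[(b)] Let $\lambda$ be equality and $e=\true$. With names $T_1,\dots,T_k$, put $R_i=\{T_i\}$ and $L_j=\{T_1,\dots,T_{j-1}\}$.
\item[(c)] For the three theories of Example~\ref{ex:sel}, let $\lambda$ be $\nand$, $\ne$ and $\le$ respectively. Put $R_i=\{U_i\}$, $L_j=\{V_j\}$ and $e=\bigwedge_{i<j}\lambda(U_i,V_j)$. For $i\ge j$ we obtain a solution of $e\wedge\neg\lambda(U_i,V_j)$ as follows. Over trees, let $U_i=V_j=1$, let the other $U$'s be $0$, and let the other $V$'s be $f(0,0)$. For inequalities, let $U_a=a$ and $V_a=a-1$ for all $a$.
\end{enumerate}
We use (c) for those three theories. For other theories we use (b) if $m\equiv1\pmod n$, and (a) otherwise.

Divide the head of each rule $\rho$ into $s\le n$ consecutive nonempty blocks of at most $q$ atoms. In case (b), require also that every block after the first has at most $q-1$ atoms. This is possible because then $m=q+(n-1)(q-1)$.

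To arm a cluster whose items are numbered $1,\dots,k$, first create a new comparator and post $e$. Then post a monitor
\[
w_{\rho,j}(Z,J,V,U,\bar y_j)
\]
for every rule $\rho$, every block $j$, every sequence $i_1<\dots<i_a$ of items having the predicates of that block, every $V\in L_{i_1}$ and every $U\in R_{i_a}$. The tuple $\bar y_j$ lists the names and arguments of these items. For $j=1$, use just one dummy value for $V$, and for $j=s$, use just one dummy value for $U$. The monitors of $\rho$ are consumed by the rule
\begin{multline}\label{eq:watch}
w_{\rho,1}(Z,J_1,V_1,U_1,\bar y_1),\ \dots,\ w_{\rho,s}(Z,J_s,V_s,U_s,\bar y_s)\\
\Leftrightarrow\ \lambda(U_1,V_2),\dots,\lambda(U_{s-1},V_s),\,C\ \mid\\
\m{alarm}_\rho(Z,J_1,\bar y_1,\dots,\bar y_s),\ \m{spent}(Z,J_2),\dots,\m{spent}(Z,J_s).
\end{multline}
These are the only rules of the encoding that may have more than two head atoms.

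\begin{lemma}\label{lem:mon1}
These monitors satisfy (M1)--(M3). They satisfy (M4) with the bound $O(k^q\log^2(2k))$ in case (a), and with the bound $O(k^q)$ in cases (b) and (c).
\end{lemma}
\begin{proof}
The built-in store consists of $d$ and of comparator constraints, some possibly only partly posted. These parts have pairwise disjoint variables, and each comparator constraint has a solution in every model. Hence the store entails $C$ exactly when $d$ does.

For the same reason, a satisfiable store entails the $\lambda$-part of the guard of (\ref{eq:watch}) only if each selected sequence ends before the next begins. Conversely, for such sequences there are labels $U,V$ for which it is entailed. So, when all monitors are present, (\ref{eq:watch}) can raise an alarm exactly for the enabled candidates whose items are in increasing order. Since $P$ contains all orderings of each head, this gives (M1) and (M3).

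If an idle cluster has lost a monitor, then it has an alarm, and Fire applies. So under the hypothesis of (M2) all monitors are present and no rule (\ref{eq:watch}) applies. This gives (M2).

Arming terminates, and each application of (\ref{eq:watch}) consumes a monitor. A block has at most $k^q\log_2^2(2k)$ monitors in case (a), and at most $k^q$ in case (c). In case (b), the first block has at most $k^q$ monitors and every other block at most $k\cdot k^{q-1}$. The comparator and the counters used in the enumeration take $O(k^2)$ cells, and $q\ge2$. This gives (M4).
\end{proof}

\subsection{Monitors for equality alone}

Over $\T$ it is enough to watch single symbols and pairs of terms. A \emph{place} is an item together with a position in $\Pos(P)$. The cluster keeps a \emph{description}, which consists of:
\begin{itemize}
\item a set of \emph{known} places, each with a name and the subterm found there;
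\item a partition of the known places into classes whose terms are known to be equal;
\item the root symbols of the terms at some known places.
\end{itemize}
After Start or Merge, the known places are the arguments of the items, the classes are singletons, and no symbol is recorded. The description \emph{certifies} a candidate if every term position of its pattern is a known place, every function symbol of the pattern is recorded at its place, and the occurrences of each pattern variable lie in one class.

Arming posts $\m{eq}(Z,J,I,s)$ for one place in each class, where $I$ is the name of the place and $s$ is its term. It posts $\m{sym}(Z,J,I,s)$ for each known place without a recorded symbol. It also runs through all candidates on the items. If some are certified, it chooses one nondeterministically and posts an alarm for it, with its own saved name $J$. We add the rules
\begin{align*}
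\m{eq}(Z,J,I,X),\ \m{eq}(Z,J',I',X)&\Leftrightarrow\m{same}(Z,J,I,I'),\ \m{spent}(Z,J'),\\
\m{sym}(Z,J,I,g(\bar X))&\Leftrightarrow\m{root}_g(Z,J,I,\bar X),
\end{align*}
where $g$ ranges over the function and constant symbols in the patterns of $P$.

Further two-headed rules let an idle cluster replace one of its $\m{same}$ or $\m{root}_g$ atoms by $\m{spent}(Z,J)$ and begin a \emph{refinement}. This procedure first disarms the cluster. For $\m{same}$, it unites the two classes. For $\m{root}_g$, it records $g$ and makes known, as singleton classes, those children of the place whose positions lie in $\Pos(P)$. It then arms the cluster again. To locate a place from its name, we store places in the same way as items: the procedure marks the atom with that name and scans the stack of names for the mark.

\begin{lemma}\label{lem:mon2}
Over $\T$, these monitors satisfy (M1)--(M4) with $F(k)=k$.
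\end{lemma}
\begin{proof}
Every recorded fact follows from $d$, and $d$ only grows. So a certified candidate is an instance of its pattern, which gives (M1).

There are $O(k)$ places. Each receives a symbol at most once, and there are fewer unions of classes than places. So there are $O(k)$ refinements, with finitely many steps between two of them. The description, the monitors and the counters take $O(k)$ atoms. This gives (M4).

Suppose that all $\m{eq}$ and $\m{sym}$ monitors are present and that neither of the two displayed rules applies. Then known places with equal terms lie in the same class, and every root symbol from the patterns is recorded wherever it occurs at a known place. If some items are an instance of a pattern, induction on depth shows that all positions of the pattern are known and all its symbols are recorded. Hence every enabled candidate is certified.

Under the hypothesis of (M2) we are in this situation, and the last arming posted no alarm. So no candidate is enabled. For (M3), perform refinements until this situation is reached, and let the last arming choose the given candidate.
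\end{proof}

\subsection{Correctness of the encoding}

Let $Q$ consist of the rules of Figure~\ref{fig:rules}, the rules of the procedures, and the rules of the monitors. We use the monitors of Lemma~\ref{lem:mon2} over $\T$ and those of Lemma~\ref{lem:mon1} otherwise. Then $Q$ is a CHR$_n$ program that has only simplification rules.

\begin{theorem}\label{th:upper}
Let $m>n\ge2$, and let $P$ be a CHR$_m$ program. Then $(Q,\tau)$ is a compositional faithful encoding of $P$ into CHR$_n$ with overhead $O(F(N))$. Moreover, for every source goal $G$:
\begin{enumerate}
\item $G$ and $\tau(G)$ have the same data sufficient answers;
\item $G$ has an infinite derivation exactly when $\tau(G)$ has one, and the same holds for failed derivations;
\item if all states reachable from $G$ have size at most $N$, where $N\geq 1$, then all states reachable from $\tau(G)$ have size $O(F(N))$.
\end{enumerate}
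\end{theorem}
\begin{proof}
\emph{The invariant.} With a derivation from $\tau(G)$ we associate a derivation from $G$ that has one step for each Commit. We claim that its current state $\st{K,d}$ satisfies the following.
\begin{enumerate}
\item[(i)] The built-in store of the target is the conjunction of $d$ and of comparator constraints on separate local variables.
\item[(ii)] The occurrences in $K$ are partitioned among the starred atoms, which hold one each, and the clusters, which hold at least one each. Every auxiliary atom that is not starred belongs to a cluster.
\item[(iii)] The source atoms in the target store are those of $K$, except for those already taken by firing clusters.
\item[(iv)] A firing cluster holds the occurrences of its selected candidate, and this candidate is enabled under $d$.
\end{enumerate}
These statements hold initially. Steps other than Commit leave $\st{K,d}$ unchanged, and they preserve (i)--(iii) by construction. Fire establishes (iv) by (M1). Statement (iv) then persists, because $d$ only grows and no other cluster holds those occurrences.

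By (iv), a Commit step corresponds to a legal source transition. That transition removes the held occurrences and adds $B$, while the target adds $\tau(B)$. So the invariant is preserved. By (ii) and (iii), the source atoms that a firing cluster needs to take are always present. It may take another copy with provably equal arguments, but this gives the same state. Hence no procedure blocks in a state that has not failed.

\emph{Space.} By (M4), a cluster holding $k$ occurrences occupies $O(F(k))$ atoms. This remains true while it fires, because it disarms before releasing anything and afterwards its list shrinks with each release. Since $F(k)/k$ is nondecreasing, $\sum_iF(k_i)\le F(\sum_ik_i)$. This covers the merging of two clusters, and it bounds the whole store by $O(F(|K|))$ when $K\neq\emptyset$. By (ii) and (iii), the store is empty exactly when $K$ is. This proves (3).

\emph{Termination.} Consider a part of a derivation that contains no Commit. Each Fire in it reserves at least one occurrence of $K$ for the rest of that part, so there are at most $|K|$ of them. Each releases finitely many starred atoms, so there are finitely many Start steps. Each Merge reduces the number of clusters, so there are finitely many Merge steps. By (M4), and since procedures terminate, the part is finite. An infinite target derivation therefore contains infinitely many Commit steps and yields an infinite source derivation. By (i), a failed target derivation yields a failed source derivation.

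\emph{Soundness of answers.} In a final target state no procedure is running and no starred atom is left. There is at most one cluster, since otherwise Merge would apply. If there is none, then $K=\emptyset$. If there is one, it holds all of $K$, and (M2) applies. In both cases $\st{K,d}$ is final. By (i) and (iii), erasing the auxiliary atoms gives $\st{K,d}$: the comparator variables no longer occur in any atom, and their constraints have solutions in every model. The bound on the overhead follows from the bound on space.

\emph{Completeness.} Take a target state without clusters, such as $\tau(G)$, and a transition of the associated source state. Apply Start to the occurrences used by that transition, and merge the resulting clusters. Raise the corresponding alarm by (M3), apply Fire, and run its procedure through Commit. This simulates the transition and again leaves no cluster. So every source derivation can be simulated, whether it is successful, failed or infinite. This completes (2).

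If the source derivation ends in a final state, continue the target derivation in any way. No further Commit can occur, so it stops in a final state associated with the same source state. Hence the encoding is faithful. Since the target store is empty exactly when $K$ is, (1) follows as well.
\end{proof}

Say that the \emph{cost} of encoding CHR$_m$ into CHR$_n$ is $\Theta(g)$ if every CHR$_m$ program has a faithful encoding with overhead $O(g)$, and some CHR$_m$ program has overhead $\Omega(g)$ in all its faithful encodings. Theorems~\ref{th:general}, \ref{th:sharp}, \ref{th:eq} and~\ref{th:upper} give our main conclusion.

\begin{corollary}\label{cor:main}
Let $m>n\ge2$. Under the naive semantics, the cost of encoding CHR$_m$ into CHR$_n$ is $\Theta(N^{\lceil m/n\rceil})$ over $\T_{\nand}$ and $\Theta(N)$ over $\T$. If $n$ divides $m$, it is $\Theta(N^{m/n})$ over $\T_{\ne}$ and over linear inequalities. These costs are the same whether or not compositionality is required.
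\end{corollary}

For data sufficient answers, an encoding is \emph{acceptable} in the sense of \cite[Definition 4.1]{DGM} if it keeps CT, translates goals compositionally with built-ins unchanged, and preserves those answers. Taking $n=2$ in Theorem~\ref{th:upper} gives the following.

\begin{corollary}\label{cor:sa}
For every CT as in Section~\ref{sec:prel}, under the naive semantics, there is an acceptable encoding of CHR into CHR$_2$ for the class of all source goals. It is also faithful and preserves termination and failure.
\end{corollary}

So the additional hypothesis on goals in the hierarchy theorem for data sufficient answers \cite[Theorem 5.1]{DGM} cannot be removed.

\section{Conclusions and related works}\label{sec:concl}

We have measured what is lost when heads are shortened. Under the naive semantics, two heads can reproduce the answers and the termination behaviour of any CHR program if auxiliary constraints are hidden, while one head cannot do so compositionally. Further heads save space, and the saving depends on the constraint theory.

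The closest work is \cite{DGM}, whose hierarchy theorem for qualified answers excludes compositional encodings with overhead zero. We drop compositionality and obtain tight bounds on the overhead. On the other hand, we ask for correctness on all source goals, whereas that theorem needs only the subgoals of rule heads; an asymptotic bound necessarily involves large goals. The same paper observes that a long head can be consumed by a chain of binary rules when the admissible goal is fixed. On general goals such a chain can consume part of a head and then get stuck, which data sufficient answers do not reveal. The encoding of Corollary~\ref{cor:sa} stops only where the source program stops.

The reduction to two heads in \cite{GMM} relies on priorities, which our target language lacks. The papers \cite{GMMS} and \cite{SSD} concern different questions, namely decidability for fragments of CHR and the complexity of algorithms written in the full language. Qualitative separations by the number of participants in an interaction are known for process calculi \cite{LV,GL}. We are not aware of an earlier trade-off between the number of heads and the size of the store.

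Several of our tools come from elsewhere. Storing partial matches is the idea of the Rete algorithm \cite{Forgy}. Merging clusters in pairs resembles leader election in population protocols \cite{AADFP}. The forest argument in Theorem~\ref{th:eq} follows a standard proof of Bondy's theorem \cite{Bondy}.

Some questions remain open. For disequality and for linear inequalities, our exponents $m/n$ and $\lceil m/n\rceil$ differ when $n$ does not divide $m$. Our upper bounds and Theorem~\ref{th:eq} are proved only for the naive semantics; in particular, we have not settled the hierarchy under the refined semantics with equality as the only built-in. Finally, we count user-defined constraints, and not the size of terms or of the built-in store. Our encoding also rebuilds its monitors after each source step, and it would be interesting to know whether it can be made efficient in time as well.

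\end{document}
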